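# Validation Curves of Graph Multiview Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—Graph multiview canonical correlation analysis (GMCCA) extracts $d$ common components from $N$ samples, with a weight $\gamma$ setting the influence of a source graph. The weight is chosen by reading an error curve on a small grid, which presumes that the curve has few dips. This paper asks how many it can have. Let $r$ be the rank of the stacked views. Algebraic elimination allows $N^{O(d)}$ dips. It is shown here that there are at most $2N^3r$, for every $d$, graph, and test distribution, and that the normalized total variation of the curve is at most $\pi Nr/2$. Conversely, two views on an unweighted cycle can steer the curve through $\Omega(Nr)$ prescribed values. The order $Nr$ is therefore exact for the total variation whenever $2d\le r\le N/2$, and for the number of dips when $d=1$. The upper bound on dips comes from an elementary zero count for sums of algebraic functions whose branches are all real. The analysis also yields a data-dependent grid of nearly optimal size that resolves the error curves of all validation sets at once.

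**Index Terms**—Canonical correlation analysis, Laplacian regularization, regularization path, hyperparameter selection, Wronskians.

## I. Introduction

Datasets often offer several views of the same entities, together with a network that links those entities. Chen, Wang, and Giannakis [5] introduced GMCCA to exploit both. Its solution is the leading $d$-dimensional eigenspace of $A-\gamma L$, where $A$ summarizes the views and $L$ is the graph Laplacian.

Performance depends on $\gamma$. In [5, Sec. VII-D], a generalization bound is plotted against $\gamma$, and its minimizer is proposed as the weight to use. In [5, Secs. VII-E and VII-F], nearest-neighbor accuracy is compared over 30 candidate weights. Such procedures are reliable only if the curve does little between grid points. This raises a question that, to our knowledge, has not been asked: *how many times can the error of GMCCA fall and rise as the graph weight grows?*

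Analogous questions have been studied in regression. The Lasso path can have exponentially many pieces [11], and the cross-validation loss of ridge regression need not be quasiconvex [13]. The risk of linear regression can be made to rise and fall at will as features are added [6]. Oscillation counts also control the sample complexity of tuning [2]. General-purpose counts such as those of [3] rest on Bézout-type estimates, which are exponential in the number of variables. For GMCCA, the error is an algebraic function of $\gamma$ with up to $\binom Nd$ branches, so even careful elimination leaves an exponential dependence on $d$.

The closest mathematical work counts zeros with Wronskians, following Voorhoeve and van der Poorten [15]. Polynomial bounds are known for combinations of real powers of polynomials [10], [4], whose Wronskians factor explicitly. No such factorization is available for eigenvectors. Our functions are instances of the zero-dimensional Abelian integrals of [8], and a polynomial zero bound for classical Abelian integrals was recently announced in [1]. Methods of that generality may adapt to give some polynomial bound here, but they are not used. Instead, we exploit the fact that all eigenvalues of a symmetric matrix are real, and average the inequality of [15] over permutations of the branches. This is related in spirit to the integral-geometric oscillation bounds of [12].

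Section III develops this zero count. Section IV uses it to remove the exponential dependence on $d$, and also bounds the total variation. Section V gives the matching constructions, and Section VI derives a tuning algorithm. One gap remains: for $d\ge2$, the worst-case number of arbitrarily shallow dips is located only between the orders $Nr$ and $N^3r$.

*Notation*: $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The symbols $\otimes$ and $\operatorname{adj}$ denote the Kronecker product and the adjugate, and $e_a$ is a coordinate vector. Projectors are orthogonal. $Z(y)$ is the number of real zeros of $y$, counted with multiplicity.

## II. Preliminaries

Consider centered views $X_m\in\mathbb R^{D_m\times N}$ of full row rank, $m=1,\dots,M$, and set

$$R_m:=(X_mX_m^\top)^{-1}X_m,\qquad A:=\sum_{m}X_m^\top R_m,\qquad r:=\operatorname{rank}A\le\min\Big\{N,\sum_mD_m\Big\}.$$

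Fix $1\le d<N$. GMCCA takes the rows of $\hat S\in\mathbb R^{d\times N}$ to be orthonormal leading eigenvectors of $C(\gamma):=A-\gamma L$, and returns the loadings $\hat U_m=R_m\hat S^\top$. Let $\Gamma$ be the open set of $\gamma>0$ at which the $d$th and $(d+1)$st largest eigenvalues differ. On $\Gamma$, the projector $\Pi(\gamma):=\hat S^\top\hat S$ is uniquely defined.

The error criterion of [5] is the disagreement among the views. For a test datum $(x_1,\dots,x_M)$ with finite second moments, it equals

$$h(\gamma):=\mathbb E\sum_{m<m'}\|\hat U_m^\top x_m-\hat U_{m'}^\top x_{m'}\|^2=\operatorname{Tr}\big(T\,\Pi(\gamma)\big),\tag{1}$$

where $T\succeq0$ is the sum of the second-moment matrices of the vectors $R_m^\top x_m-R_{m'}^\top x_{m'}$. Taking empirical distributions in (1) gives the validation error and the training error $\bar g_N(\gamma)$. The bound plotted in [5] is

$$\beta(\gamma):=\bar g_N(\gamma)+c_0B(\gamma),\qquad B^2:=\sum_{m<m'}\|\hat U_m^\top\hat U_m+\hat U_{m'}^\top\hat U_{m'}\|_F^2,\tag{2}$$

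with $c_0$ independent of $\gamma$. Note that $B^2=\sum_{m<m'}\operatorname{Tr}\big[(\Pi(R_m^\top R_m+R_{m'}^\top R_{m'}))^2\big]$ is a quadratic form in $\Pi$.

Oscillation is measured along finite increasing sequences $\gamma_0<\gamma_1<\cdots$ in $\Gamma$.

- The curve has $K$ *dips* if some sequence satisfies $h(\gamma_{2j-1})<\min\{h(\gamma_{2j-2}),h(\gamma_{2j})\}$ for $j=1,\dots,K$. In particular, $K$ strict local minima give $K$ dips.
- It *crosses the level* $c$ $K$ times if the truth value of $h(\gamma_j)>c$ alternates for $j=0,\dots,K$.
- Its *total variation* is the supremum of $\sum_j|h(\gamma_j)-h(\gamma_{j-1})|$.

*Remark 1.* Our upper bounds use only the symmetry of $A$ and $L$, and the rank of $A$. They therefore also cover the dual and kernel versions of GMCCA with a fixed ridge parameter, as well as graph-regularized PCA.

## III. Zeros of Sums of Algebraic Functions

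The error (1) is a sum of $d$ out of $N$ terms, one for each eigenvector. This section counts the zeros of such partial sums.

Call a list of real-analytic functions $y_1,\dots,y_n:\mathbb R\to\mathbb R$ *complete* if they are bounded as $t\to+\infty$ and $\prod_i(Y-y_i(t))$ has coefficients rational in $t$. Repetitions are allowed. The functions then continue analytically along all complex paths that avoid a finite set, and continuation along a closed path permutes the list.

At each $z\in\mathbb C$, the $n$ continuations have Puiseux expansions in fractional powers of $t-z$. An expansion is *singular* if it is not an ordinary power series. Its *pole order* is the negative part of its lowest exponent. Let $s_z$ be the number of singular expansions at $z$, let $p_z$ be the sum of their pole orders, and put

$$s:=\sum_zs_z,\qquad p:=\sum_zp_z.$$

**Lemma 1.** *Let $y_1,\dots,y_n$ be complete, and let their real span have dimension $k$. Then*

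*a) every $y_i\not\equiv0$ satisfies $Z(y_i)\le p$; and*

*b) every $y\not\equiv0$ in the span satisfies*

$$Z(y)\le k-1+2kp+k(k-1)s.\tag{3}$$

*Proof.* Let $F\not\equiv0$ be a polynomial in the $y_i$ and their derivatives that is invariant under permutations of the list. It is algebraic and single-valued, hence rational. The expansions of the $y_i$ at infinity contain no positive powers of $t$, so neither do those of their derivatives. Thus $F$ is bounded at infinity, and

$$Z(F)\le\text{the total order of the poles of }F\text{ in }\mathbb C.\tag{4}$$

The product of the nonzero $y_i$ is an elementary symmetric function of the list. Applying (4) to it proves a).

For b), take $Q\in\mathbb R^{k\times n}$. For each permutation $\sigma$ of $\{1,\dots,n\}$, define

$$u_a^\sigma:=\sum_iQ_{a,\sigma(i)}\,y_i,\qquad a=1,\dots,k.$$

For each $\sigma$, these functions form a basis of the span unless $Q$ lies in a proper algebraic set. Fix $Q$ outside all $n!$ such sets. Let $W_j^\sigma$ be the Wronskian of $u_1^\sigma,\dots,u_j^\sigma$. It is real-analytic on $\mathbb R$, and it is not identically zero because the functions are analytic and independent.

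By the Cauchy–Binet formula, $W_j^\sigma$ is a linear combination of products $y_{i_1}y_{i_2}'\cdots y_{i_j}^{(j-1)}$ with distinct indices. Differentiation preserves power series, and it raises the pole order of a singular expansion by at most one. Hence $W_j^\sigma$ has pole order at most $p_z+(j-1)s_z$ at $z$.

The product $\prod_\sigma W_j^\sigma$ is permutation invariant, so (4) gives

$$\frac1{n!}\sum_\sigma Z(W_j^\sigma)\le p+(j-1)s.$$

Summing over $j$ shows that some $\sigma$ satisfies

$$\sum_{j=1}^kZ(W_j^\sigma)\le kp+\binom k2s.\tag{5}$$

Fix this $\sigma$ and drop it from the notation. Then (3) follows from (5) and the inequality of [15],

$$Z(y)\le k-1+2\sum_{j=1}^kZ(W_j),\tag{6}$$

whose proof we recall.

Let $f,g$ be real-analytic with finitely many zeros, and suppose $w:=f'g-fg'\not\equiv0$. A zero of $f$ of order $l$ is a zero of $w$ of order at least $l-1$. For two consecutive zeros of $f$, either $g$ vanishes on the closed interval between them, or Rolle's theorem gives a zero of $w$ inside it. A zero of $g$ serves two intervals only if it is also a zero of $f$, in which case $w$ vanishes there to one more order. Consequently,

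$$Z(f)\le Z(w)+Z(g)+1.$$

Now put $V_0:=y$ and $W_0:=1$, and let $V_j$ be the Wronskian of $u_1,\dots,u_j,y$. Jacobi's identity reads $V_{j-1}'W_j-V_{j-1}W_j'=W_{j-1}V_j$. As long as $V_j\not\equiv0$, it gives

$$Z(V_{j-1})\le Z(V_j)+Z(W_{j-1})+Z(W_j)+1.$$

At the first $j\le k$ with $V_j\equiv0$, the function $V_{j-1}$ is a nonzero constant multiple of $W_j$. Adding the inequalities yields (6). ∎

An individual Wronskian in this proof may have exponentially large algebraic degree. Only the average number of real zeros over the permuted bases is controlled. That suffices because (6) holds for every real basis.

## IV. Oscillation Bounds of GMCCA

Put $t=1/\gamma$ and $H(t):=tA-L$. For $t>0$, this matrix has the same eigenvectors as $C(\gamma)$, in the same order. By Rellich's theorem [9, Ch. II], it has eigenvalues $\lambda_i(t)$ and orthonormal eigenvectors $v_i(t)$ that are real-analytic on $\mathbb R$. For $w\in\mathbb R^N$, consider the two polynomials

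$$\Delta(t):=\prod_{i<j}(\lambda_i-\lambda_j)^2,\qquad\kappa_w(t):=\det[w,Hw,\dots,H^{N-1}w].$$

Writing $w$ in the eigenbasis produces a Vandermonde determinant, so

$$\kappa_w=\pm\prod_{i<j}(\lambda_j-\lambda_i)\prod_iw^\top v_i.\tag{7}$$

**Lemma 2.** *Suppose $\Delta\not\equiv0$, and let $\nu:=\deg\Delta$. Then $\nu\le2Nr-2$, $\deg\kappa_w\le\nu/2$, and*

$$\sum_{i=1}^N\int_{\mathbb R}\|v_i'(t)\|\,dt\le\frac{\pi\nu}2.\tag{8}$$

*Proof.* All eigenvalues are $O(|t|)$ at infinity. By Weyl's inequality, at least $N-r$ of them are at most $\|L\|$ in magnitude. Hence

$$\nu\le N(N-1)-(N-r)(N-r-1)=2Nr-r(r+1).$$

Next, (7) gives $\kappa_w^2\le\|w\|^{2N}\Delta$ on $\mathbb R$, which bounds $\deg\kappa_w$.

For standard Gaussian $w$, almost surely $\kappa_w\not\equiv0$. By (7), the $N$ functions $w^\top v_i$ then have at most $\nu/2$ zeros in total. Crofton's formula [7] says that $w^\top v_i$ has $\pi^{-1}\int\|v_i'\|\,dt$ zeros on average. This proves (8). ∎

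**Theorem 1.** *Let $h(\gamma)=\operatorname{Tr}(T\Pi(\gamma))$ with $T$ symmetric. For all views, graphs, and $1\le d<N$, the following hold.*

*i) The curve $h$ crosses any level at most $4N^3r$ times, and its number of dips is at most*

$$Nr\,\min\Big\{2N^2,\ 3\binom{N-1}{d-1}\Big\}.\tag{9}$$

*ii) If $T\succeq0$, the total variation of $h$ is at most $\frac\pi2Nr\|T\|$.*

*iii) The bound $\beta$ in (2) crosses any level at most $8N^6r$ times.*

*Proof.* We first reduce to simple spectra. Each claim concerns the values of a continuous function of $\Pi$ at finitely many points of $\Gamma$. These values depend continuously on $L$, and level crossings become strict when the level is raised slightly. It is therefore enough to treat a dense set of symmetric matrices $L$.

Symmetric matrices with a repeated eigenvalue form a real algebraic set of codimension two. The matrices $L$ for which the line $tA-L$ meets this set thus form a semialgebraic set of codimension at least one. Accordingly, assume $\lambda_1(t)>\dots>\lambda_N(t)$ for all real $t$, and regard $h$ and $\beta$ as functions of $t$.

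With $\chi(t,\lambda):=\det(\lambda I-H(t))$, one has

$$\Pi_i:=v_iv_i^\top=\frac{\operatorname{adj}(\lambda_iI-H)}{\partial_\lambda\chi(t,\lambda_i)},\qquad f_i:=\operatorname{Tr}(T\Pi_i),\qquad h=\sum_{i\le d}f_i.\tag{10}$$

The $f_i$ are bounded on $\mathbb R$, and they are the values of a single rational function at the points $(t,\lambda_i)$. So the list $(f_i)$ is complete, and so is $(f_i')$.

To estimate their singularities, fix $z\in\mathbb C$. Let $\mu_i\ge0$ be the order of vanishing at $z$ of

$$\partial_\lambda\chi(t,\lambda_i)=\prod_{j\ne i}(\lambda_i-\lambda_j).$$

The sum of the $\mu_i$ over all $i$ and $z$ equals $\nu$. By (10), $\Pi_i$ has pole order at most $\mu_i$. If $\mu_i=0$, then $\lambda_i(z)$ is a simple root, and $\Pi_i$ is holomorphic at $z$.

If $\mu_i>0$, then in fact $\mu_i\ge1/2$. Indeed, when $\lambda_i$ is a power series, $\mu_i$ is an integer. Otherwise $\lambda_i$ is a series in $(t-z)^{1/l}$ with $l\ge2$ minimal, and each of its $l-1$ conjugates contributes at least $1/l$ to $\mu_i$. It follows that

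$$p\le\nu,\ \ s\le2\nu\quad\text{for }(f_i);\qquad p\le3\nu,\ \ s\le2\nu\quad\text{for }(f_i').\tag{11}$$

For i), replacing $T$ by $T-(c/d)I$ moves the level $c$ to zero. By (3), (11), and Lemma 2, the number of crossings is at most $N-1+2N^2\nu<4N^3r$.

If $h$ has $K\ge1$ dips, then $h'\not\equiv0$ and $Z(h')\ge2K-1$. Since $\sum_{i=1}^Nf_i=\operatorname{Tr}T$ is constant, the $f_i'$ span at most $N-1$ dimensions. Thus (3) gives

$$2K-1\le N-2+2(N^2-1)\nu<4N^3r-1,$$

which is the first bound in (9). For the second, consider the sums $\sum_{i\in I}f_i'$ over all $d$-element sets $I$. They form a complete list that contains $h'$ and has $p\le3\nu\binom{N-1}{d-1}$. Lemma 1a) now applies.

For ii), let $\tau=\|T\|$. Since $v_i'\perp v_i$,

$$|f_i'|=2\big|v_i'^\top(T-\tfrac\tau2I)v_i\big|\le\tau\|v_i'\|.$$

The $f_i'$ sum to zero, so $|h'|\le\frac12\sum_{i=1}^N|f_i'|$. Integrating and using (8) proves the claim.

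For iii), every solution of $\beta=c$ is a zero of $(c-\bar g_N)^2-c_0^2B^2$. This function vanishes identically for at most two values of $c$, which a slight change of level avoids. Because $\operatorname{Tr}\Pi=d$, it can be written as $\sum_{i,j\le d}\phi(\Pi_i,\Pi_j)$ for a bilinear form $\phi$.

The $N^2$ functions $\phi(\Pi_i,\Pi_j)$ form a complete list. At each $z$ they have pole order at most $\mu_i+\mu_j$, and they are singular only if $\mu_i+\mu_j\ge1/2$. Hence $p\le2N\nu$ and $s\le4N\nu$. By (3), there are at most $N^2-1+4N^5\nu<8N^6r$ zeros. ∎

The second term in (9) is what elimination provides, and it equals $3Nr$ for $d=1$. The first term shows that the exponent of $N$ stops growing at $d=3$. By ii), at most $\pi Nr/(4\varepsilon)$ successive dips can have depth $\varepsilon\|T\|$ or more, whatever the value of $d$.

## V. Worst-case Validation Curves

This section shows that the order $Nr$ is attained. The construction starts from a doubled spectrum and splits it by a small perturbation, a classical device for building real algebraic curves. The difficulty is that $A$ must remain a sum of projectors, so only certain perturbations are allowed.

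Call a symmetric matrix $G$ *tangent* to a projector $P$ if

$$PGP=(I-P)G(I-P)=0.$$

In that case $\Omega:=GP-PG$ is skew-symmetric, and

$$\exp(\varepsilon\Omega)P\exp(-\varepsilon\Omega)=P+\varepsilon G+O(\varepsilon^2).\tag{12}$$

If $P$ has rank $q$ in $\mathbb R^n$, its tangent matrices form a space of dimension $q(n-q)$. The next lemma says that the leading eigenvector can detect all of them.

**Lemma 3.** *Let $\Lambda=\operatorname{diag}(\ell_1,\dots,\ell_n)$ have distinct entries, and let $1\le q<n$. There is a rank-$q$ projector $P$ such that $tP-\Lambda$ has simple spectrum for all real $t$, and its leading unit eigenvector $v(t)$ satisfies $v^\top Gv\not\equiv0$ for every nonzero $G$ tangent to $P$.*

*Proof.* Let $P_0=\operatorname{diag}(I_q,0)$, and let $\Omega$ be skew-symmetric with $\Omega_{ab}=1$ for $a\le q<b$. We show that $P=\exp(\delta\Omega)P_0\exp(-\delta\Omega)$ works for small $\delta>0$. In rotated coordinates, the pencil is

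$$H_\delta(t)=tP_0-\Lambda-\delta(\Lambda\Omega-\Omega\Lambda)+O(\delta^2),$$

with a remainder independent of $t$. At $\delta=0$, its eigenvalues trace the lines $t-\ell_a$ for $a\le q$, and $-\ell_b$ for $b>q$. Each line of the first family crosses each line of the second, and no three lines are concurrent.

*Simple spectrum.* By Weyl's inequality, a repeated eigenvalue $\lambda$ of $H_\delta(t)$ requires $(t,\lambda)$ to be within $O(\delta)$ of the crossing of two lines $a\le q<b$. There, the principal submatrix of $H_\delta(t)-\lambda I$ that omits $a,b$ has a bounded inverse. The corresponding $2\times2$ Schur complement has off-diagonal entry $-\delta(\ell_a-\ell_b)+O(\delta^2)\ne0$. So the kernel has dimension at most one, a contradiction.

*Irreducibility.* We claim that $\chi_\delta(t,\lambda):=\det(\lambda I-H_\delta(t))$ is irreducible over $\mathbb R$ for small $\delta$. Suppose it factors along a sequence $\delta\to0$. The ordered eigenvalues $\lambda_i^\delta(t)$ never meet. Hence a proper factor, taken monic in $\lambda$, equals $\prod_{i\in I}(\lambda-\lambda_i^\delta(t))$ with $I$ independent of $t$. Pass to a subsequence on which $I$ is fixed.

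This factor and its cofactor have bounded degree and converge pointwise, so their limits are polynomials. Thus $\prod_{i\in I}(\lambda-\lambda_i^0(t))$ is the product of some, but not all, of the $n$ lines. The graph of crossings is connected, so at some crossing exactly one of the two lines belongs to the factor. These two lines exchange their positions in the ordering there, which contradicts the constancy of $I$.

*Detection.* Suppose $v^\top Gv\equiv0$. By the adjugate formula in (10), the polynomial $\operatorname{Tr}[G\operatorname{adj}(\lambda I-H_\delta(t))]$ shares infinitely many zeros with $\chi_\delta$. It is therefore divisible by $\chi_\delta$. Consequently, $u^\top Gu=0$ for every eigenvector $u$ of every $H_\delta(t)$.

In the rotated coordinates, $G$ has zero diagonal blocks. If $G\ne0$, scale it so that its largest entry in magnitude is $|G_{ab}|=1$, with $a\le q<b$. On a small fixed interval around the crossing of lines $a$ and $b$, follow the eigenvector whose eigenvalue tracks the upper of the two lines. It stays within $O(\delta)$ of $\operatorname{span}\{e_a,e_b\}$, and it moves continuously from $\pm e_b+O(\delta)$ to $\pm e_a+O(\delta)$.

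At some point, its coordinates $a$ and $b$ have equal magnitude. There $|u^\top Gu|=1+O(\delta)$, with a constant independent of $G$. For small $\delta$, this is a contradiction. ∎

**Theorem 2.** *Let the graph be the unweighted $N$-cycle, and set*

$$n:=\lfloor(N-1)/2\rfloor-\lfloor d/2\rfloor,\qquad1\le q<n,\qquad K:=q(n-q).$$

*For almost every choice of $0<\gamma_1<\dots<\gamma_K<1/4$, the following holds. Given any $c_1,\dots,c_K\in[0,1/2]$ and $\eta>0$, there are two centered views with $D_1=D_2=r=2q+d-1$, and a bounded test distribution with $\|T\|\le1$, such that all $\gamma_j\in\Gamma$, $\bar g_N\equiv0$, and*

$$|h(\gamma_j)-c_j|<\eta,\qquad|B(\gamma_j)-c_j|<\eta,\qquad j=1,\dots,K.\tag{13}$$

*Proof.* The cycle Laplacian has the double eigenvalues $2-2\cos(2\pi l/N)\in(0,4)$, for frequencies $1\le l\le\lfloor(N-1)/2\rfloor$. Split $\mathbb R^N$ into three orthogonal $L$-invariant subspaces:

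- $\mathcal V_0$ is spanned by $d-1$ eigenvectors with frequencies $1\le l\le\lfloor d/2\rfloor$.
- $\mathcal V_1\cong\mathbb R^2\otimes\mathbb R^n$ consists of the other $n$ double eigenspaces. On it, $L=I_2\otimes\Lambda$, where $\Lambda$ is diagonal with distinct entries.
- $\mathcal V_2$ is the remainder, and contains the constant vector.

Take $P$ and $v$ from Lemma 3, and a basis $G_1,\dots,G_K$ of the matrices tangent to $P$. The analytic functions $v^\top G_lv$ are linearly independent. Put $u_j:=v(2/\gamma_j)$, the leading eigenvector of $2P-\gamma_j\Lambda$. Then $\det[u_j^\top G_lu_j]_{j,l}$ is a nonzero analytic function of the weights, so it is nonzero almost everywhere. For such weights, the $K$ numbers $u_j^\top Gu_j$ can be prescribed freely by choosing a tangent $G$.

The leading eigenvalue of $2P-\gamma_j\Lambda$ is at least $2-4\gamma_j>1$, and at most $2\|Pu_j\|^2$. Hence $\|Pu_j\|^2>1/2$, and there are unit vectors $a_j=(a_{j1},a_{j2})^\top$ with

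$$a_{j1}^2\|Pu_j\|^2=c_j.$$

Choose tangent matrices $E_{11}$, $E_{12}=E_{21}$, and $E_{22}$ such that $u_j^\top E_{ik}u_j=a_{ji}a_{jk}$ for all $j$. The block matrix $E=[E_{ik}]$ is tangent to $I_2\otimes P$. By (12), there are rank-$2q$ projectors on $\mathcal V_1$ of the form

$$Q_\varepsilon=I_2\otimes P+\varepsilon E+O(\varepsilon^2).$$

Let both views have the row space whose projector is $P_\varepsilon:=I\oplus Q_\varepsilon\oplus0$. They are then centered, and $A=2P_\varepsilon$.

At $\varepsilon=0$, the leading eigenspace of $C(\gamma_j)$ on $\mathcal V_1$ is $\mathbb R^2\otimes u_j$. The compression of $E$ to this space is $a_ja_j^\top$, whose leading eigenvalue is simple. First-order perturbation theory [9, Ch. II] shows that, for small $\varepsilon>0$, the leading eigenvalue on $\mathcal V_1$ is simple, and that its eigenvector tends to $\pm a_j\otimes u_j$.

This eigenvalue is positive, whereas those on $\mathcal V_2$ are not. It is also at most $2-\gamma_j\min_i\ell_i$, which is below all $d-1$ eigenvalues on $\mathcal V_0$. Thus $\gamma_j\in\Gamma$, and as $\varepsilon\to0$,

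$$\Pi(\gamma_j)\to I\oplus(a_ja_j^\top\otimes u_ju_j^\top)\oplus0.\tag{14}$$

It remains to choose the features within the row space. Define

$$T_0:=0\oplus(e_1e_1^\top\otimes P)\oplus0,\qquad T_\varepsilon:=P_\varepsilon\big[(1-\varepsilon)T_0+\varepsilon I\big]P_\varepsilon.$$

Then $\|T_\varepsilon\|\le1$, $T_\varepsilon\to T_0$, and $T_\varepsilon$ has the same range as $P_\varepsilon$. Write $T_\varepsilon=V\Sigma V^\top$, where $V$ has $r$ orthonormal columns and $\Sigma$ is positive diagonal. Take

$$X_1=X_2=\sqrt2\,\Sigma^{-1/2}V^\top,$$

so that $2R_m^\top R_m=T_\varepsilon$ and $\bar g_N\equiv0$.

A test datum is a uniformly chosen training pair, with an independent random sign added to every feature of each view. The matrix in (1) is then $T=T_\varepsilon$, and

$$h=\operatorname{Tr}(\hat ST_\varepsilon\hat S^\top),\qquad B=\|\hat ST_\varepsilon\hat S^\top\|_F.$$

By (14), the eigenvalues of $\hat ST_\varepsilon\hat S^\top$ at $\gamma_j$ tend to $(c_j,0,\dots,0)$. A small enough $\varepsilon$ gives (13). ∎

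Letting the $c_j$ alternate between $1/2$ and $0$ produces $\lfloor(K-1)/2\rfloor$ dips in both the error $h$ and the bound $\beta=c_0B$. The total variation of $h$ is then at least $(K-1)(1/2-2\eta)$. Moreover,

$$K\ge(r-d+1)(N-r-3)/4.$$

Combining this with Theorem 1 gives the exact orders.

**Corollary 1.** *Let $2d\le r\le N/2$, and consider all GMCCA instances of rank at most $r$. As $N\to\infty$, the supremum of the total variation of $h/\|T\|$ is $\Theta(Nr)$, with constants independent of $d$ and $r$. For $d=1$, the largest number of dips is $\Theta(Nr)$ as well.*

*Remark 2.* The inequalities in (13) are strict. They survive small changes of the views and edge weights, so neither identical views nor the symmetry of the cycle is essential. The result is nevertheless a worst-case statement, and says nothing about how often such curves arise from random training data.

## VI. Certified Tuning of GMCCA

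By Theorem 2, almost any fixed grid of fewer than $K$ weights in $(0,1/4)$ can report an error near $1/2$ throughout, while another weight in that range gives an error near zero. A grid adapted to the data avoids this failure.

Identity (7) suggests how to build one. The polynomial $\kappa_w$ vanishes whenever an eigenvector becomes orthogonal to $w$. For random $w$, its roots therefore concentrate where the eigenvectors move fastest. The resulting procedure is Algorithm 1.

> **Algorithm 1: Certified grid for GMCCA.**
>
> 1. **Input:** $A$, $L$, and $\varepsilon,\delta\in(0,1)$.
> 2. **Draw** $J=\big\lceil\frac{8\pi}\varepsilon\ln\frac{4\pi Nr}{\varepsilon\delta}\big\rceil$ independent standard Gaussian vectors $w\in\mathbb R^N$.
> 3. **Interpolate** each polynomial $\kappa_w$ from its values at $Nr$ points.
> 4. **Cut** $(0,\infty)$ at the reciprocals of all positive roots of these polynomials.
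> 5. **Output:** the resulting open intervals, and one weight from each.

**Theorem 3.** *Assume that $C(\gamma)$ has simple spectrum for at least one $\gamma>0$. Almost surely, Algorithm 1 returns at most $JNr$ intervals, all contained in $\Gamma$. With probability at least $1-\delta$,*

$$\big|\operatorname{Tr}(T\Pi(\gamma))-\operatorname{Tr}(T\Pi(\tilde\gamma))\big|\le\varepsilon\|T\|\tag{15}$$

*holds simultaneously for all $d$, all $T\succeq0$, and all $\gamma,\tilde\gamma$ in a common interval.*

*Proof.* By Lemma 2, each $\kappa_w$ has degree less than $Nr$, and it is almost surely nonzero. By (7), it vanishes wherever two eigenvalues coincide. This proves the first assertion. It also shows that the ordering of the analytic eigenvalues is constant on each interval.

Define $\theta(t,\tilde t):=\sum_{i=1}^N\angle(v_i(t),v_i(\tilde t))$, which satisfies the triangle inequality, and put $\alpha:=\varepsilon/4$. Starting from $t_0=0$, let $t_{l+1}$ be the first $t>t_l$ with $\theta(t_l,t)=\alpha$. By (8), this process stops after at most $\pi Nr/\alpha$ steps.

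Fix one step, with individual angles $\theta_i$ summing to $\alpha$. Let $\mathcal E_i$ be the event that $w^\top v_i$ has opposite signs at $t_l$ and $t_{l+1}$. Rotational invariance gives $\Pr(\mathcal E_i)=\theta_i/\pi$.

For $i\ne j$, project $w$ onto a four-dimensional space containing $v_i$ and $v_j$ at both times, padding with extra Gaussian coordinates if $N<4$. The normalized projection $\hat w$ is uniform on the three-sphere. Hence the pair $(\hat w^\top v_i(t_l),\hat w^\top v_j(t_l))$ is uniform on the unit disc. The event $\mathcal E_i$ forces $|\hat w^\top v_i(t_l)|\le\theta_i$, so

$$\Pr(\mathcal E_i\cap\mathcal E_j)\le4\theta_i\theta_j/\pi.$$

Bonferroni's inequality now gives

$$\Pr\Big(\bigcup_i\mathcal E_i\Big)\ge\frac\alpha\pi-\frac{2\alpha^2}\pi\ge\frac\alpha{2\pi}.$$

By (7), each $\mathcal E_i$ places a root of $\kappa_w$ in $(t_l,t_{l+1})$. Therefore every step contains a root, except with probability at most $(\pi Nr/\alpha)\exp(-J\alpha/(2\pi))\le\delta$.

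In that case, a root-free interval meets at most two of the pieces cut out by the $t_l$. Every point of a piece is within $\theta$-distance $\alpha$ of the piece's left endpoint. So any two points of the interval satisfy $\theta\le3\alpha<\varepsilon$. Finally, for unit vectors $u,\tilde u$ and $T\succeq0$,

$$|u^\top Tu-\tilde u^\top T\tilde u|\le\|T\|\,\angle(u,\tilde u).$$

Summing over the $d$ leading eigenvectors gives (15). ∎

The grid is built without validation data, yet it contains a weight within $\varepsilon\|T\|$ of optimal for every validation set. A restricted search range is handled by adding its endpoints to the cuts. For fixed $\varepsilon<1/2$, Theorem 2 shows that any partition satisfying (15) needs $\Omega(Nr)$ intervals in the worst case, in the range of Corollary 1. For fixed $\varepsilon$ and $\delta$, the size of the partition is thus optimal up to a logarithm.

*Remark 3.* Forming each $\kappa_w$ takes $O(N^4r)$ arithmetic operations, after which only univariate root finding remains. This count assumes exact arithmetic. Floating-point stability is not claimed, and no numerical tests are reported here.

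Classification accuracy is discontinuous in $\Pi$, so it is not controlled by the total variation. This is where the zero count is needed. Fix a labeled training set, and classify a datum $x$ from view $m$ by any rule that depends only on the ranking of the distances $\|\hat U_m^\top(x-x_{m,i})\|$ to the training data $x_{m,i}$, with ties broken by index. The nearest-neighbor rules of [5] are of this kind.

**Corollary 2.** *The zero-one losses of these classifiers, indexed by $\gamma\in\Gamma$, have VC dimension $O(\log N)$, uniformly in $d$, $M$, the view dimensions, and the graph. Given $N_{\rm v}$ i.i.d. validation samples, with probability at least $1-\delta$, the validation and test error rates differ by*

$$O\Big(\sqrt{(\log N+\log(1/\delta))/N_{\rm v}}\Big)$$

*simultaneously for all $\gamma\in\Gamma$.*

*Proof.* For a given datum, the ranking is determined by $\binom N2$ inequalities $\operatorname{Tr}(T_{ij}\Pi(\gamma))>0$, with $T_{ij}$ symmetric. By Theorem 1, each changes its truth value at most $4N^3r$ times. Hence $k$ labeled data exhibit at most $1+2kN^5r$ loss patterns. Shattering them requires $2^k\le1+2kN^6$, so $k=O(\log N)$. The last claim is the standard uniform deviation bound for VC classes [14, Ch. 8], combined with the bounded-differences inequality. ∎

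The passage from oscillations to dimension follows [2]. With the elimination bound in place of Lemma 1b), the same argument would give only $O(d\log N)$.

## VII. Conclusions

This paper studied how much the error of GMCCA can oscillate as the graph weight varies. Although the error can have exponentially many algebraic branches, it has at most $2N^3r$ dips for any number of components. Its worst-case normalized total variation has order $Nr$, which two views on a cycle already attain. A data-dependent grid of nearly that size resolves all validation curves, and tuning a nearest-neighbor rule over the whole continuum of weights needs only a logarithmic number of validation samples at fixed accuracy.

Two questions remain open. The first is whether $O(Nr)$ bounds the number of all dips, however shallow, when $d\ge2$. The second is whether polynomial bounds persist when the weights of several graphs vary jointly, since the Rolle argument behind Lemma 1 is one-dimensional.
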